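\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\avg}{avg}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{{\sf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Corrected Error Bounds for Robot Navigation Over Switching Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the main theorem of He, Hashemi, and Johansson on navigating a robot over switching distributed sensor networks. The theorem bounds the estimation error and the tracking deviation of a stabilizable linear robot under bounded uncertainties, provided that each active network is undirected, connected, and collectively detectable, and runs enough consensus rounds per sample. We derive one scalar inequality for the mean of the sensors' errors and one for their standard deviation. Squaring and adding the two yields the estimation bound, from which the tracking bound follows. No block error system or matrix inequality is needed. The theorem is false as originally printed, because of a shifted time index, a missing square, and a coupling constant that can be too small. Two-sensor examples show that each of the three must be corrected. All other constants and conditions are retained, and the estimation bound is shown to hold even for the root sum of squares of the errors of all active sensors.
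\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, consensus, switching sensor networks, error bounds, robot navigation
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
A robot working in a warehouse or an office building can be localized by the sensors installed around it. If the robot must certify that it has reached a target before it moves on, a state estimate is not enough: it also needs a guaranteed bound on the error, which it can evaluate at every time step.

In a distributed sensor network (DSN), the estimate is produced without a fusion center. Two-time-scale estimators do this by running several consensus rounds between consecutive measurements (see \cite{survey} for a survey). An observer of this kind for input-free linear systems is constructed in \cite{wang}. In closed loop the analysis is harder, since a sensor need not know the input that is applied. Distributed estimation with state feedback is studied in \cite{rego} under quantized communication, and in \cite{savas} by the small-gain theorem. More generally, the behavior of strongly coupled heterogeneous agents is described in \cite{kim,heo} by an averaged, or blended, system.

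For multi-task navigation, He, Hashemi, and Johansson \cite{source} propose an architecture in which the robot activates one DSN per task and listens to a single sensor of that DSN. It extends their fixed-network design \cite{ifac}, and a conference version appears in \cite{ecc}. Their main result \cite[Theorem~1]{source} gives explicit bounds on the estimation error and the tracking deviation, which drive the task-switching rule. Its proof is the only one known to us. It stacks the errors into a block system by means of six matrix identities, bounds a block quadratic form, and verifies four matrix inequalities. This takes five auxiliary lemmas and draws on three lemmas from other papers.

\subsection*{Contributions}
This paper shows that the same bounds follow from a short scalar computation. Its contributions are the following.
\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem~1]{source} with three formulas corrected (Theorem~\ref{thm:main}). The assumptions, the decay rates, and all other formulas are those of \cite{source}. The proof uses only the Lyapunov equation, the Cauchy--Schwarz inequality, and the fact that consensus preserves the mean and shrinks the standard deviation.

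\item We show that the statement is false if any one of the three corrections is omitted (Section~\ref{sec:examples}). Two of them repair misprints. The third is substantive, since the printed conditions admit an unstable estimator.

\item Under the same conditions, the proof gives somewhat more. The bound for one sensor holds for the root sum of squares over the active DSN, and its transient coefficient can be reduced by a factor of more than four (Corollary~\ref{cor:sharp}).
\end{enumerate}

Several ingredients are borrowed. Separating the mean error from the disagreement, and combining the two in a weighted quadratic function, is done in \cite{source}. Describing an interconnected system by scalar inequalities is a classical device \cite{bailey}. The tracking estimate is that of \cite[Lemma~3]{platoon}, and we include its short proof. The simplification has two sources. First, the standard deviation ignores every term common to all sensors, so it can be bounded without deriving the disagreement dynamics. Second, with a suitably enlarged weight, the quadratic function compares directly with the mean square error in both directions.

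Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:architecture} recalls the architecture. Section~\ref{sec:theory} states the bounds and compares them with the printed ones. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} the conclusions. The complete proof is in the Appendix.

\textbf{Notations}. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{x}_P=(x^\T Px)^{1/2}$ for positive definite $P$. The smallest, second smallest, and largest eigenvalues of a symmetric matrix are $\lambda_{\min}$, $\lambda_2$, and $\lambda_{\max}$. Time intervals consist of integers. The operator $\avg$ averages over the active sensors $i$. For a family $z=(z_i)$ of vectors indexed by these sensors,
\[
\bar z=\avg z_i,\quad |z|=\big(\avg\norm{z_i}^2\big)^{1/2},\quad \sigma(z)=|(z_i-\bar z)|
\]
are its mean, its root mean square (a norm), and its standard deviation.

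\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{source}.

\subsection{Model of the controlled robot}
The robot state $x(t)\in\mathbb{R}^n$ obeys
\begin{equation}\label{eq:robot}
x(t+1)=Ax(t)+Bu(t)+w(t),\quad \norm{w(t)}\le q_w,
\end{equation}
for $t\ge1$. Task $\eta=1,2,\dots$ occupies the interval $[t_{\eta-1},t_\eta]$, where $1=t_0\le t_1<t_2<\cdots$ and the last task may run forever. Throughout that interval, a reference satisfying
\begin{equation}\label{eq:reference}
r_\eta(t+1)=Ar_\eta(t)+Bu_\eta(t)
\end{equation}
is available to the robot and the sensors. The jumps of the reference are $\hat r_1=0$ and $\hat r_\eta=\norm{r_\eta(t_{\eta-1})-r_{\eta-1}(t_{\eta-1})}$ for $\eta\ge2$.

\subsection{Model of sensor networks}
In task $\eta$, a set $\mathcal V_\eta$ of $N_\eta\ge2$ sensors is active. Each of them measures
\begin{equation}\label{eq:sensor}
y_i(t)=C_ix(t)+v_i(t),\quad \norm{v_i(t)}\le q_v.
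\end{equation}
They communicate over an undirected graph with Laplacian $\mathcal L_\eta$ and neighbor sets $\mathcal N_{i,\eta}$. Sensor $i$ keeps an estimate $\hat x_i(t)$, whose error is $e_i(t)=\hat x_i(t)-x(t)$.

\begin{assumption}\label{ass:design}
Every active graph is connected. The gains $K$ and $G_{i,\eta}$ make
\[
H=A+BK,\qquad F_\eta=A-\avg G_{i,\eta}C_i
\]
Schur stable, and the step size $\alpha_\eta$ lies in $(0,2/\lambda_{\max}(\mathcal L_\eta))$.
\end{assumption}

This is the parameter choice made in \cite{source}. Such gains exist exactly when the robot is stabilizable and every active DSN is collectively detectable.

\begin{assumption}\label{ass:initial}
Initially, $\norm{e_i(1)}\le q_x$ for all $i\in\mathcal V_1$, and $\norm{x(1)-r_1(1)}\le q_r$.
\end{assumption}

\subsection{Problem of interest}
We seek computable bounds on $\norm{e_i(t)}$ and $\norm{x(t)-r_\eta(t)}$ that hold for every realization of the uncertainties. The switching times may be arbitrary. In particular, they may be generated by the event-triggered rule of \cite{source}.

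\section{Task-Switching Architecture}\label{sec:architecture}
This section recalls the controller and the estimator of \cite{source}.

\subsection{Task-switching feedback control}
For $t_{\eta-1}\le t<t_\eta$, the robot receives the estimate of one sensor $s_\eta\in\mathcal V_\eta$ and applies
\begin{equation}\label{eq:control}
u(t)=K\big(\hat x_{s_\eta}(t)-r_\eta(t)\big)+u_\eta(t).
\end{equation}

\subsection{Task-switching distributed estimator}
When task $\eta\ge2$ begins, each sensor in $\mathcal V_\eta$ resets its estimate to $\hat x_{s_{\eta-1}}(t_{\eta-1})$. Then, for $t_{\eta-1}\le t<t_\eta$, it computes
\begin{equation}\label{eq:update}
\begin{split}
\hat u_i(t)&=K\big(\hat x_i(t)-r_\eta(t)\big)+u_\eta(t),\\
\tilde x_i(t)&=A\hat x_i(t)+B\hat u_i(t)+G_{i,\eta}\big(y_i(t)-C_i\hat x_i(t)\big).
\end{split}
\end{equation}
Starting from $z_i=\tilde x_i(t)$, the sensors run $L_\eta$ consensus rounds
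\begin{equation}\label{eq:consensus}
z_i\leftarrow z_i-\alpha_\eta\sum_{j\in\mathcal N_{i,\eta}}(z_i-z_j),
\end{equation}
and the outcome is $\hat x_i(t+1)$.

\section{Performance Analysis}\label{sec:theory}
In this section, we state the bounds and list their differences from the printed ones. When a single task is under discussion, we drop the subscript $\eta$ from its parameters.

\subsection{Upper bounds of estimation error and tracking deviation}
Since $F$ and $H$ are Schur stable, the series $P=\sum_{k\ge0}(F^k)^\T F^k$ and $P_*=\sum_{k\ge0}(H^k)^\T H^k$ converge, and
\begin{equation}\label{eq:lyapunov}
F^\T PF+I=P,\qquad H^\T P_*H+I=P_*.
\end{equation}
Let $1\le m\le p$ be the extreme eigenvalues of $P$, and $1\le m_*\le p_*$ those of $P_*$. For each task, choose scalars $\rho,\tau,\gamma>0$ and set
\begin{align*}
\lambda_c&=\max\{|1-\alpha\lambda_2(\mathcal L)|,\,|1-\alpha\lambda_{\max}(\mathcal L)|\}<1,\\
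\theta&=\lambda_c^{L},\qquad \hat q=\max_i\norm{G_iC_i},\\
\omega&=q_w+q_v\avg\norm{G_i},\qquad \nu=q_v\max_i\norm{G_i},\\
\kappa_1&=(1+\rho)(1+\tau),\quad \kappa_2=\kappa_1/\tau,\quad \kappa_3=1+1/\rho,\\
\varpi&=1-1/(3p),\qquad q=\kappa_3pN(\omega^2+\gamma^2\theta^2\nu^2),\\
\lambda&=1-1/(2p_*),\qquad \beta=\norm{P_*}+2\norm{P_*H}^2.
\end{align*}
Let the coupling constant $f$ be any number such that
\begin{equation}\label{eq:f}
\norm{BKz_s+\avg G_iC_iz_i}\le f\,|z|\quad\text{whenever }\bar z=0.
\end{equation}
Since $\norm{z_i}\le\sqrt N|z|$, one can always take
\begin{equation}\label{eq:f_explicit}
f=\sqrt N\big(\norm{BK}+\avg\norm{G_iC_i}\big).
\end{equation}
Finally, let $\bar h_e(1)=q_x$ and $\bar h_c(1)=q_r$. For $t\in[t_{\eta-1}+1,t_\eta]$ and $k=t-t_{\eta-1}$, define $\bar h_e(t),\bar h_c(t)\ge0$ by
\begin{align}
\bar h_e^2(t)&=\frac{(1+4\gamma^2)pN}{m}\,\varpi^k\,\bar h_e^2(t_{\eta-1})+\frac qm\sum_{l=0}^{k-1}\varpi^l,\label{eq:he}\\
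\bar h_c^2(t)&=\frac{p_*}{m_*}\lambda^k\big(\bar h_c(t_{\eta-1})+\hat r_\eta\big)^2\nonumber\\
&\quad+\frac{\beta}{m_*}\sum_{l=0}^{k-1}\lambda^l\big(\norm{BK}\bar h_e(t-1-l)+q_w\big)^2.\label{eq:hc}
\end{align}

\begin{theorem}\label{thm:main}
Let \eqref{eq:robot}--\eqref{eq:consensus} satisfy Assumptions~\ref{ass:design} and~\ref{ass:initial}. Suppose that in each of the tasks $1,\dots,\eta$,
\begin{align}
3\kappa_1\gamma^2\theta^2\hat q^2&\le1,\label{eq:c1}\\
3\kappa_2\theta^2(\norm H+\hat q)^2&\le1,\label{eq:c2}\\
3(\kappa_1-1)(p-1)&\le1,\label{eq:c3}\\
\max\{2,\,3\kappa_2pf^2\}&\le\gamma^2,\label{eq:c4}
\end{align}
with $f$ as in \eqref{eq:f}. Then, for all $t\in[t_{\eta-1}+1,t_\eta]$,
\begin{equation}\label{eq:bounds}
\sum_{i\in\mathcal V_\eta}\norm{e_i(t)}^2\le\bar h_e^2(t),\quad \norm{x(t)-r_\eta(t)}\le\bar h_c(t).
\end{equation}
In particular, $\norm{\hat x_i(t)-x(t)}\le\bar h_e(t)$ for every $i\in\mathcal V_\eta$.
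\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The conditions are always feasible: \eqref{eq:c3} holds for small $\rho$ and $\tau$, then \eqref{eq:c4} for large $\gamma$, and then \eqref{eq:c1}--\eqref{eq:c2} for large $L$. The proof uses the factor $(1+4\gamma^2)p$ in \eqref{eq:he} only as an upper bound for $\max\{\gamma^2,p\}$, which gives the following corollary.

\begin{corollary}\label{cor:sharp}
Theorem~\ref{thm:main} remains true if $(1+4\gamma^2)p$ is replaced by $\max\{\gamma^2,p\}$ in \eqref{eq:he} for every task.
\end{corollary}

\subsection{Relation to the printed statement}\label{sub:relation}
All comparisons refer to the arXiv text \cite{source}. Taking logarithms turns \eqref{eq:c1}--\eqref{eq:c2} into its condition (13) on $L$, and \eqref{eq:c3}--\eqref{eq:c4} are its condition (14), rearranged. The sequences \eqref{eq:he}--\eqref{eq:hc} are those of its Algorithm~3. There are three corrections.
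\begin{enumerate}
\item[(a)] \emph{Time index.} In the first task, Algorithm~3 of \cite{source} evaluates \eqref{eq:he} with $k=t-2$. We use $k=t-1$, which agrees with the Lyapunov recursion in the appendix of \cite{source}.

\item[(b)] \emph{Square.} The last square in \eqref{eq:hc} is missing from formula (10) of \cite{source}, although it is present in the proof given there.

\item[(c)] \emph{Coupling constant.} The printed constant is
\begin{equation}\label{eq:f_printed}
f^\circ=\sqrt N\big(\norm{BK}+\norm{\avg G_iC_i}\big),
\end{equation}
which is \eqref{eq:f_explicit} with the norm outside the average. Its role in \cite{source} is to bound the coupling block $\gamma M_{1,2}$, that is, to give the inequality in \eqref{eq:f} for all $z$. This can fail when the matrices $G_iC_i$ cancel. Theorem~\ref{thm:main} allows $f=f^\circ$ whenever $f^\circ$ does satisfy \eqref{eq:f}. This is so, for instance, if $\hat q\le\sqrt N\norm{\avg G_iC_i}$, because $\norm{\avg G_iC_iz_i}\le\hat q|z|$.
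\end{enumerate}

\begin{remark}
To obtain the denominator $m$ in \eqref{eq:he}, the proof in \cite{source} takes $m$ to be the smallest eigenvalue of a block diagonal matrix with blocks $P$ and $I$. That eigenvalue is $1$, whereas $m>1$ if $F$ is invertible. The statement needs no change on this account: our weight $\max\{\gamma^2,p\}$, used in place of $\gamma^2$, justifies the printed denominator.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
In this section, we show that none of the corrections (a)--(c) can be omitted. All system matrices and gains are multiples of the identity, and all errors lie on one coordinate axis, so we compute with scalars. Take two sensors joined by an edge, a first task with $t_1\ge2$, and
\begin{gather*}
A=\tfrac12,\quad B=C_1=C_2=1,\quad K=0,\\
\alpha=0.495,\quad L=1,\quad \rho=\tau=\tfrac13.
\end{gather*}
Then $\theta=0.01$, $\kappa_1=16/9$, $\kappa_2=16/3$, $P_*=4/3$, and $\beta=20/9$.

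First, let $G_1=20$, $G_2=-20$, $\gamma=\sqrt2$, and $q_w=q_v=0$. Then $F=1/2$, $P=4/3$, and $f^\circ=0$. The left sides of \eqref{eq:c1}--\eqref{eq:c3} are $32/75$, $0.82^2$, and $7/9$, and \eqref{eq:c4} holds with $f^\circ$ in place of $f$. Thus all the printed conditions are met, and $q_x=1$ gives $\bar h_e^2(t)\le18$ throughout the task. However, with $\delta=(e_1-e_2)/2$,
\[
\begin{pmatrix}\bar e(t+1)\\ \delta(t+1)\end{pmatrix}
=\begin{pmatrix}0.5&-20\\-0.2&0.005\end{pmatrix}
\begin{pmatrix}\bar e(t)\\ \delta(t)\end{pmatrix}.
\]
The initial errors $e_1(1)=1$ and $e_2(1)=-1$ give $\bar e(2)=-20$, which violates the bound. The eigenvalues of the matrix are approximately $2.27$ and $-1.76$, so the estimator is in fact unstable. Hence (c) is needed.

Next, let $G_1=G_2=1/4$ and $\gamma=2$. Then $P=16/15$, formulas \eqref{eq:f_explicit} and \eqref{eq:f_printed} both give $\sqrt2/4$, and \eqref{eq:c1}--\eqref{eq:c4} hold. Take $q_x=q_r=q_v=0$ and $w(1)=q_w=2$, so that
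\[
\norm{e_i(2)}=\norm{x(2)-r_1(2)}=2.
\]
Without (a), the sum in \eqref{eq:he} is empty at $t=2$, and $\bar h_e(2)=0$. Without (b), $\bar h_c^2(2)=\beta q_w/m_*=10/3<4$. Hence (a) and (b) are needed as well.

\section{Conclusions}\label{sec:conclusion}
We proved the estimation and tracking bounds of \cite{source}, after three corrections that were shown to be necessary. The argument follows only the mean of the sensors' errors and their standard deviation. Under the corrected conditions, it retains the original decay rates, applies to arbitrary switching times, and gives a smaller transient coefficient.

\appendix

\subsection{A useful lemma}
The following facts are standard; for the second, see, e.g., \cite{xiao}.

\begin{lemma}\label{lem:basic}
Let $z=(z_i)$ be a family of vectors, and let $a,b,c$ be real numbers.
\begin{enumerate}
\item[(i)] $|z|^2=\norm{\bar z}^2+\sigma(z)^2$.
\item[(ii)] A round \eqref{eq:consensus} preserves $\bar z$ and multiplies $\sigma(z)$ by at most $\lambda_c$.
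\item[(iii)] $(a+b+c)^2\le\kappa_1a^2+\kappa_2b^2+\kappa_3c^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand $\norm{\bar z+(z_i-\bar z)}^2$ and average. For (ii), a round acts on each coordinate by the symmetric matrix $I-\alpha\mathcal L$. This matrix fixes the all-ones vector, and its eigenvalues on the orthogonal complement have modulus at most $\lambda_c$. Item (iii) is the Cauchy--Schwarz inequality, since $\kappa_1^{-1}+\kappa_2^{-1}+\kappa_3^{-1}=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Fix a realization, and hence the switching times. We argue by induction on $\eta$. Put $\xi(t)=x(t)-r_\eta(t)$. At the start of task $\eta$, after the reset,
\begin{equation}\label{eq:start}
|e(t_{\eta-1})|\le\bar h_e(t_{\eta-1}),\quad
\norm{\xi(t_{\eta-1})}\le\bar h_c(t_{\eta-1})+\hat r_\eta.
\end{equation}
For $\eta=1$, this follows from Assumption~\ref{ass:initial}. For $\eta\ge2$, it follows from the bounds at the end of the previous task, because each active sensor inherits the error of sensor $s_{\eta-1}$ and the reference jumps by $\hat r_\eta$.

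Below, $t_{\eta-1}\le t<t_\eta$. We omit the argument $t$ and mark values at time $t+1$ by a superscript $+$.

\emph{1) Mean and standard deviation.} Let $z_i=e_i-\bar e$ and $\sigma=\sigma(e)=|z|$. Since $\hat u_i-u=K(z_i-z_s)$, subtracting \eqref{eq:robot} from \eqref{eq:update} gives
\begin{align*}
\tilde x_i-x^+&=(A\bar e-BKz_s-w)+\zeta_i,\\
\zeta_i&:=-G_iC_i\bar e+(H-G_iC_i)z_i+G_iv_i.
\end{align*}
A consensus round commutes with subtracting a common vector, so $e^+$ results from applying $L$ rounds to the family $(\tilde x_i-x^+)$. The term $A\bar e-BKz_s-w$ is the same for all sensors and does not affect the standard deviation. By Lemma~\ref{lem:basic}(i)--(ii), we obtain $\sigma^+\le\theta\sigma(\zeta)\le\theta|\zeta|$ and
\[
\bar e^+=F\bar e-(BKz_s+\avg G_iC_iz_i)+(\avg G_iv_i-w).
\]
The triangle inequality and \eqref{eq:f} now give
\begin{align}
\norm{\bar e^+}_P&\le\norm{F\bar e}_P+\sqrt p\,f\sigma+\sqrt p\,\omega,\label{eq:mean}\\
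\sigma^+&\le\theta\hat q\norm{\bar e}+\theta(\norm H+\hat q)\sigma+\theta\nu.\label{eq:spread}
\end{align}

\emph{2) Estimation error.} Let
\[
\Gamma=\max\{\gamma^2,p\}\le p\gamma^2,\qquad V=\norm{\bar e}_P^2+\Gamma\sigma^2.
\]
By Lemma~\ref{lem:basic}(i), $m|e|^2\le V\le\Gamma|e|^2$.

We need two consequences of the hypotheses. First, \eqref{eq:lyapunov} gives $\norm{F\bar e}_P^2=\norm{\bar e}_P^2-\norm{\bar e}^2\le(p-1)\norm{\bar e}^2$, so by \eqref{eq:c3},
\begin{equation}\label{eq:first}
\kappa_1\norm{F\bar e}_P^2\le\norm{F\bar e}_P^2+\tfrac13\norm{\bar e}^2=\norm{\bar e}_P^2-\tfrac23\norm{\bar e}^2.
\end{equation}
Second, $\tau\le\kappa_1-1$ and \eqref{eq:c3} give $3(p-1)\le1/\tau$. Hence $p\le\max\{2,3(p-1)\}\le\max\{\gamma^2,1/\tau\}$, and by \eqref{eq:c1}--\eqref{eq:c2},
\begin{equation}\label{eq:second}
\kappa_1\Gamma\theta^2\hat q^2\le\max\{\kappa_1\gamma^2,\kappa_2\}\,\theta^2\hat q^2\le\tfrac13.
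\end{equation}

Now square \eqref{eq:mean} and \eqref{eq:spread} by Lemma~\ref{lem:basic}(iii). Using \eqref{eq:first} and \eqref{eq:c4} for the former, and \eqref{eq:second} and \eqref{eq:c2} for the latter, we get
\begin{align*}
\norm{\bar e^+}_P^2&\le\norm{\bar e}_P^2-\tfrac23\norm{\bar e}^2+\tfrac13\Gamma\sigma^2+\kappa_3p\,\omega^2,\\
\Gamma(\sigma^+)^2&\le\tfrac13\norm{\bar e}^2+\tfrac13\Gamma\sigma^2+\kappa_3p\gamma^2\theta^2\nu^2.
\end{align*}
Since $\norm{\bar e}^2\ge\norm{\bar e}_P^2/p$ and $\varpi\ge\frac23$, adding the two yields
\[
V^+\le\varpi V+q/N.
\]
Iterating from \eqref{eq:start}, we obtain for $1\le k\le t_\eta-t_{\eta-1}$
\[
m\,|e(t_{\eta-1}+k)|^2\le\Gamma\varpi^k\bar h_e^2(t_{\eta-1})+\frac qN\sum_{l=0}^{k-1}\varpi^l.
\]
Multiplying by $N/m$ and using $\Gamma\le(1+4\gamma^2)p$ proves the first inequality in \eqref{eq:bounds}.

\emph{3) Tracking deviation.} By \eqref{eq:robot}, \eqref{eq:reference}, and \eqref{eq:control}, $\xi^+=H\xi+d$ with $d=BKe_s+w$. We have $\norm{e_s(t)}\le\bar h_e(t)$, by step 2 if $t>t_{\eta-1}$, and by the reset or Assumption~\ref{ass:initial} if $t=t_{\eta-1}$. Hence $\norm{d}\le\norm{BK}\bar h_e(t)+q_w$. From \eqref{eq:lyapunov} and $2d^\T P_*H\xi\le\frac12\norm\xi^2+2\norm{P_*H}^2\norm d^2$,
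\begin{align*}
\norm{\xi^+}_{P_*}^2&=\norm\xi_{P_*}^2-\norm\xi^2+2d^\T P_*H\xi+\norm d_{P_*}^2\\
&\le\norm\xi_{P_*}^2-\tfrac12\norm\xi^2+\beta\norm d^2\\
&\le\lambda\norm\xi_{P_*}^2+\beta\big(\norm{BK}\bar h_e(t)+q_w\big)^2.
\end{align*}
Iterating from \eqref{eq:start} and using $m_*\norm\xi^2\le\norm\xi_{P_*}^2\le p_*\norm\xi^2$ proves the second inequality in \eqref{eq:bounds}. This completes the induction.\hfill$\square$

\end{document}
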